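\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lev}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\title{Prony's method on the sphere and the effective dimension of the support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prony's method identifies a signed measure with $M$ atoms on the sphere $\S^{d-1}$ from its moments up to order $2n$.
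For $q$-separated atoms, the known separation conditions ask for $n$ of order $d/q$.
We show that the ambient dimension can be replaced by $s=\log M/\log(1/q)$: for all $d,M\ge2$ and $q\le1/6$, the least sufficient $n$ equals $\min\{M,d/q,s/q\}$ up to absolute constants.
For fixed $s\ge1$ and $q\to0$, the Bessel constant known for $\S^{\lfloor s\rfloor}$ suffices uniformly in $d$.
In particular, for $1<s<2$ the threshold is $(\pi+o(1))/q$ in every dimension, as on the circle, and the exponent two cannot be increased.
\end{abstract}

\section{Introduction}

Let $\mu=\sum_{j=1}^M\hat f_j\delta_{x_j}$ be a Dirac ensemble with non-zero real coefficients and support $\Omega=\{x_1,\dots,x_M\}\subset\S^{d-1}$.
Its moments up to order $2n$ determine the bilinear form
\begin{equation*}
 (p,g)\mapsto\int_{\S^{d-1}}p\,g\,\dd\mu
\end{equation*}
on the polynomials of degree at most $n$, and Prony's method returns the common zeros of the polynomials in the kernel of this form.
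We ask how large $n$ has to be for this zero set to be $\Omega$.

Without any assumption on the points, $n\ge M$ suffices; see \cite{FrYo26} for recent quantitative results in this regime.
Kunis, M\"oller, and von der Ohe \cite[Thm.~3.14]{KuMoOh16} reduced the question to polynomial interpolation on $\Omega$ and obtained the condition $n>2.5\pi d/q+1$ for points of geodesic distance larger than $q$.
The best published constant for this interpolation problem that we know of is due to Marzo and Pridhnani \cite[Thm.~1.5]{MaPr13}.
They follow Ingham \cite{In36} and require $nq>\gamma_{d-1}$, where $\gamma_k$ is twice the first positive zero of the Bessel function $J_{k/2-1}$.
Thus $\gamma_1=\pi$, $\gamma_2=4.809\ldots$, and $\gamma_k\sim k$.
For the torus and the max-degree, a logarithmic dependence on the dimension is proved in \cite{KuMoPeOh17}.
On the sphere, a dimension count shows that the order $d/q$ cannot be improved in terms of $d$ and $q$ alone.
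This count, however, uses a number of points that grows like $q^{-(d-1)}$.

In the present paper, we determine the order of the required degree in all three parameters $d$, $q$, and $M$.
Theorem~\ref{thm:explicit} gives the explicit condition
\begin{equation*}
 n>1+\sum_{j=1}^{d-1}\min\Big\{\frac4q,\;M^{1/j}-1\Big\},
\end{equation*}
which is weaker than the one in \cite{KuMoOh16} for every choice of the parameters.
Writing $M=q^{-s}$, Theorem~\ref{thm:order} shows that the optimal degree is $\min\{M,d/q,s/q\}$ up to absolute constants, so that $s$ acts as an effective dimension.
Theorem~\ref{thm:constant} lowers the constant $\gamma_{d-1}$ of \cite{MaPr13} to $\gamma_k+o(1)$ whenever $s<k+1$ and $q\to0$, and this is sharp for $1<s<2$.
Already on $\S^2$, it replaces $4.809\ldots$ by the optimal constant $\pi$ for all sets of at most $q^{-2+\eps}$ points.
We stress that the points are not assumed to lie near a subspace or a submanifold; only their number enters.
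All results concern exact moments.

It is a familiar theme in algebraic geometry that small sets which fail to impose independent conditions are of low dimension, see e.g.~\cite{LeUl21}.
We combine this theme with the separation of real points by means of plurisubharmonic weights, and we borrow several techniques.
Weights built from auxiliary polynomials go back to Bombieri \cite{Bo70}, the stepwise reduction of a singular locus is due to Angehrn and Siu \cite{AnSi95} and Helmke \cite{He97}, and the smoothing of logarithmic potentials is used for interpolation in \cite{BeOr95}.
Related uses of vanishing theorems and of complexification can be found in \cite{FiNa12} and \cite{BeOr15}, respectively.
The paper ends with a dual certificate, an example, and a summary.

\section{Preliminaries}

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $B(x,r)$ is a closed ball in complex space.
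For a finite set $\Omega\subset\R^d$, the \emph{interpolation degree} $\iota(\Omega)$ is the least $n$ such that every function on $\Omega$ is the restriction of a polynomial of degree at most $n$.
Real and complex coefficients lead to the same number, and $\iota(\Omega)\le|\Omega|-1$.
A \emph{Lagrange polynomial} of $x\in\Omega$ equals one at $x$ and vanishes on $\Omega\setminus\{x\}$.

We equip spheres with their invariant probability measure.
The polynomials of degree at most $n$ restrict on $\S^k$ to a space of dimension
\begin{equation*}
 N_{k,n}=\binom{n+k}{k}+\binom{n+k-1}{k}\le2\binom{n+k}{k}\le 2(n+1)^k .
\end{equation*}
For $\Omega=\{x_1,\dots,x_M\}\subset\S^{d-1}$, let $Y_n\in\R^{M\times N_{d-1,n}}$ contain the values on $\Omega$ of an orthonormal basis of spherical harmonics of degree at most $n$.
The bilinear form of the introduction has the matrix
\begin{equation*}
 \tilde H_n=Y_n^\top DY_n,\qquad D=\diag(\hat f_1,\dots,\hat f_M).
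\end{equation*}
We identify coefficient vectors with polynomials and write $\V(\cdot)$ for the set of common zeros on $\S^{d-1}$.
For $0<q<\pi$, a set is \emph{$q$-separated} if its distinct points have geodesic distance larger than $q$.

\begin{definition}
For real $M\ge2$, let $n^*(d,q,M)$ be the least $n_0\in\N_0$ such that $\Omega=\V(\ker\tilde H_n)$ holds for all $n\ge n_0$, all $q$-separated $\Omega\subset\S^{d-1}$ with $1\le|\Omega|\le M$, and all non-zero real coefficients.
\end{definition}

The following reduction is from \cite{KuMoOh16}; we include a short proof.

\begin{lemma}\label{lem:prony}
If $n\ge\iota(\Omega)+1$, then $\Omega=\V(\ker\tilde H_n)$.
\end{lemma}
\begin{proof}
The matrix $Y_n^\top D$ is injective, so $\ker\tilde H_n=\ker Y_n$ consists of the polynomials of degree at most $n$ vanishing on $\Omega$.
For $y\in\S^{d-1}\setminus\Omega$, let $p$ of degree less than $n$ interpolate $1/(1-y^\top x)$ on $\Omega$.
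Then $1-(1-y^\top x)p(x)$ lies in the kernel and equals one at $y$.
\end{proof}

Next we record how to pass between dimensions.

\begin{lemma}\label{lem:maps}
\begin{enumerate}
\item[(i)] Let $\Omega\subset\S^{d-1}$, $|\Omega|\le M$, $M\ge2$, and $0<\eps<1$.
There is a linear map $A\colon\R^d\to\R^{d'}$ with $d'\le C\eps^{-2}\log M$, $C$ absolute, such that
\begin{equation*}
 |Ax|\le1-\eps,\qquad|Ax-Ay|\ge(1-\eps)^2|x-y|,\qquad x,y\in\Omega.
\end{equation*}
Moreover, $\iota(\Omega)\le\iota(A\Omega)$.
\item[(ii)] Let the points of $\Gamma\subset\{x\in\R^k:|x|^2\le1-\delta^2\}$ have distances larger than $\delta>0$.
Then $\Gamma^\pm=\{(x,\pm\sqrt{1-|x|^2}):x\in\Gamma\}\subset\S^k$ is $\delta$-separated.
If its points have Lagrange polynomials of degree at most $n$ that are bounded by $b$ on $\S^k$, then the points of $\Gamma$ have Lagrange polynomials of degree at most $n$ that are bounded by $2b$ on the unit ball of $\R^k$.
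\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply the Johnson--Lindenstrauss lemma \cite{JoLi84} to $\Omega\cup\{0\}$ and rescale.
The map $A$ is injective on $\Omega$, and composition with it does not increase degrees.
For (ii), geodesic distances dominate Euclidean ones, and $p(x,w)+p(x,-w)$ with $w^2=1-|x|^2$ is a polynomial in $x$ of degree at most $\deg p$.
\end{proof}

We abbreviate plurisubharmonic by \emph{psh} and write $\Lev u(z;w)=\sum_{i,j}\partial_i\bar\partial_ju(z)w_i\bar w_j$ for the Levi form.
A psh function $\psi$ on a complex manifold is called \emph{regular} at $x$ if $\e^{-2\psi}$ is integrable near $x$, and \emph{singular} at $x$ otherwise.
Since psh functions are locally bounded above, a singular function stays singular when a psh function is added.
We use three classical theorems.

\begin{enumerate}
\item[(H)] \cite[Thm.~4.4.2]{Ho90}.
Let $\Phi$ be psh on $\C^d$ and let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2\e^{-\Phi}<\infty$.
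Then $\bar\partial u=\alpha$ has a solution with $\int|u|^2\e^{-\Phi}(1+|z|^2)^{-2}\le\int|\alpha|^2\e^{-\Phi}$.
\item[(OT)] \cite{OhTa87}, see also \cite[Sect.~2]{DeKo01}.
If $\psi$ is psh near $0\in\C^m$ and its restriction to a complex linear subspace is regular at $0$, then $\psi$ is regular at $0$.
This is the Ohsawa--Takegoshi theorem applied to the constant function one.
\item[(N)] \cite{Na90}, \cite[Ch.~5]{De12}.
Let $F$ be a line bundle on a projective manifold $X$, with a singular metric whose curvature dominates a K\"ahler form.
Let $\mathcal J$ be the sheaf of holomorphic germs $g$ with $|g|^2\e^{-2\psi}$ locally integrable, where $\psi$ is a local weight of the metric.
Then $\mathcal J$ is coherent and $H^1(X,K_X\otimes F\otimes\mathcal J)=0$.
\end{enumerate}

\section{Main results}

The first subsection bounds the interpolation degree by the growth of $d-1$ weights, where the $j$-th weight may have poles along a set of dimension $j-1$.
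The second subsection constructs such weights from the separation and from the number of the points, which gives the optimal order.
The third subsection obtains the constant $\gamma_k$ by an independent argument.

\subsection{Interpolation and singular weights}

Let $m=d-1$ and let $Q=\{z\in\C^d:z^\top z=1\}$ be the complexified sphere, a connected manifold of dimension $m$ on which $|z|\ge1$.
We fix a finite non-empty set $\Omega\subset\S^{d-1}$ and put $\ell_x(z)=\log|z-x|$.

\begin{definition}
Let $1\le j\le m$ and $a>0$.
A psh function $\varphi$ on $Q$ is a \emph{weight of type $(j,a)$} if $\varphi\le a\log|z|+O(1)$ on $Q$ and if, near every $x\in\Omega$,
\begin{equation*}
 \varphi=\nu^{-1}\log|P|+O(1),
\end{equation*}
where $\nu\in\N$ and $P$ is a vector of polynomials which vanish to order at least $\nu$ at $x$ and whose common zero set in $Q$ has dimension less than $j$.
\end{definition}

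Such a weight satisfies $\varphi\le\ell_x+O(1)$ near $x\in\Omega$.
The next lemma provides a comparison in the other direction.

\begin{lemma}\label{lem:exchange}
Let $\varphi$ be a weight of type $(j,a)$ and $\eps>0$.
There is $\eta>0$ such that for all $x\in\Omega$ and all psh functions $\psi$,
\begin{equation*}
 \psi+\eta\varphi\text{ is singular at }x\quad\Longrightarrow\quad\psi+(j-1+\eps)\ell_x\text{ is singular at }x.
\end{equation*}
\end{lemma}
\begin{proof}
The implication persists when $\eta$ is decreased, so we may fix $x$.
We use local coordinates $z\in\C^m$ centred at $x$, in which $\ell_x=\log|z|+O(1)$.
Let $G$ be the Grassmannian of linear subspaces of codimension $j-1$, with its invariant measure.
Since the zero set of $P$ has dimension at most $j-1$, the origin is an isolated zero of $P|_H$ for generic $H\in G$.
By the Nullstellensatz, each such $H$ lies in one of the closed sets
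\begin{equation*}
 G_N=\{H\in G:|P(z)|\ge|z|^N\text{ for all }z\in H\text{ with }|z|\le1/N\},\qquad N\in\N.
\end{equation*}
Fix $N$ such that $G_N$ has positive measure and set $\eta=\eps\nu/N$.

Suppose that $\psi+(j-1+\eps)\ell_x$ is regular at $x$.
For a small ball $B$ about the origin and a constant $c>0$, polar coordinates give
\begin{equation*}
 \int_G\Big(\int_{H\cap B}\e^{-2\psi}|z|^{-2\eps}\Big)\dd H=c\int_B\e^{-2\psi}|z|^{-2(j-1+\eps)}<\infty .
\end{equation*}
Hence the inner integral is finite for some $H\in G_N$.
On this subspace, $\eta\varphi\ge\eps\log|z|-O(1)$ near the origin.
Thus $(\psi+\eta\varphi)|_H$ is regular at $x$, and so is $\psi+\eta\varphi$ by (OT).
\end{proof}

\begin{thm}\label{thm:weights}
Let $\varphi_j$ be a weight of type $(j,a_j)$ for $j=1,\dots,m$.
If $n\in\N_0$ and $n>\sum_{j=1}^m(a_j-1)$, then $\iota(\Omega)\le n$.
\end{thm}
\begin{proof}
It suffices to find, for each non-empty $\Gamma\subset\Omega$, a polynomial of degree at most $n$ that is non-zero at exactly one point of $\Gamma$.
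Indeed, removing this point and repeating yields a triangular interpolation matrix with non-zero diagonal.
Fix $\Gamma$ and choose $\eps>0$ with $a:=\eps a_1+\sum_ja_j<n+m$.

\emph{Step 1.}
For $j=m,\dots,0$, we construct $\psi_j=\sum_{i>j}c_i\varphi_i$ with $c_i\in[0,1]$ such that
\begin{enumerate}
\item[(a)] $\psi_j$ is regular at some point of $\Gamma$,
\item[(b)] $\psi_j+(j+\eps)\ell_x$ is singular at $x$ for every $x\in\Gamma$.
\end{enumerate}
Both properties hold for $\psi_m=0$.
Given $\psi_j$ with $j\ge1$, let
\begin{equation*}
 t^*=\sup\{t\ge0:\psi_j+t\varphi_j\text{ is regular at some point of }\Gamma\}.
\end{equation*}
Then $\psi_{j-1}=\psi_j+c_j\varphi_j$ satisfies (a) whenever $c_j=0$ or $0<c_j<t^*$.

If $t^*>1$, we take $c_j=1$.
Property (b) is inherited since, near $x$,
\begin{equation*}
 \psi_{j-1}+(j-1+\eps)\ell_x\le\psi_j+(j+\eps)\ell_x+O(1).
\end{equation*}
If $t^*\le1$, we take $c_j=\max\{0,t^*-\eta/2\}$, where $\eta$ is given by Lemma~\ref{lem:exchange} for $\varphi_j$.
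As $c_j+\eta>t^*$, the function $\psi_{j-1}+\eta\varphi_j$ is singular at every point of $\Gamma$, and the lemma gives (b).

\emph{Step 2.}
Let $\psi=\psi_0+\eps\varphi_1$, so that $\psi\le a\log|z|+O(1)$.
By (b), $\psi$ is singular at every point of $\Gamma$.
By (a), $\psi_0$ is regular in a neighbourhood of some $x_0\in\Gamma$.
Since $\varphi_1$ is locally bounded in a punctured neighbourhood of $x_0$, the point $x_0$ is isolated in the singular set of $\psi$.

The projective closure $X$ of $Q$ is a smooth quadric with $K_X=\mathcal O_X(-m)$.
Because of its growth, $\psi+\frac12(n+m-a)\log(1+|z|^2)$ extends across $X\setminus Q$ to a singular metric on $\mathcal O_X(n+m)$ whose curvature is at least $n+m-a>0$ times the Fubini--Study form.
By (N), the map
\begin{equation*}
 H^0(X,\mathcal O_X(n))\to H^0(X,\mathcal O_X(n)\otimes\mathcal O_X/\mathcal J)
\end{equation*}
is surjective.
The support of $\mathcal O_X/\mathcal J$ contains $\Gamma$ and has $x_0$ as an isolated point.
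We may therefore prescribe a non-zero value at $x_0$ and zero on the rest of the support.
Finally, as $X$ is a hypersurface, each section of $\mathcal O_X(n)$ is given on $Q$ by a polynomial of degree at most $n$.
\end{proof}

\subsection{Separation, cardinality, and the optimal order}

Our first weight is obtained by inserting logarithmic poles into disjoint balls, a device known from the relation between ball packings and Seshadri constants, cf.~\cite{McPo94,De12}.
Its growth does not depend on $d$ or $M$.

\begin{lemma}\label{lem:sepweight}
If $\Omega$ is $q$-separated and $q\le\pi/2$, then there is a weight of type $(1,1+4/q)$.
\end{lemma}
\begin{proof}
Let $r=\sin(q/2)$, so that the balls $B(x,r)$, $x\in\Omega$, are disjoint.
Put $\theta(u)=\log u-u+1$ for $u\le1$, $\theta(u)=0$ for $u\ge1$, and
\begin{equation*}
 \Theta(z)=\frac12\sum_{x\in\Omega}\theta\big(|z-x|^2/r^2\big).
\end{equation*}
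The function $|z|^2/(2r^2)+\Theta(z)$ is psh on $\C^d$.
Indeed, it is convex locally outside the balls, it differs from $\ell_x$ by an affine function in $B(x,r)$, and it is $C^1$ across the boundaries.

It remains to reduce the growth.
For $z=\xi+\ii\zeta\in Q$ we have $\xi\perp\zeta$, $|\xi|=\cosh t$, and $|\zeta|=\sinh t$ for some $t=t(z)\ge0$, and hence $|z|^2=\cosh2t$.
The continuous function $t$ is psh on $Q$, since $\e^t=|\xi|+|\zeta|$ is the maximum of $|(v+\ii w)^\top z|$ over all orthonormal pairs $v,w\in\R^d$.
For $x\in\S^{d-1}$,
\begin{equation*}
 |z-x|^2\ge(\cosh t-1)^2+\sinh^2t=2\cosh t\,(\cosh t-1).
\end{equation*}
Thus $\Theta$ vanishes where $t>t_0$, with $c=\cosh t_0$ defined by $2c(c-1)=r^2$.
The slope $b=\sinh(2t_0)/r^2$ of $\cosh(2t)/(2r^2)$ at $t_0$ satisfies
\begin{equation*}
 b^2=\frac{c+1}{c-1}=1+\frac{4c}{r^2}\le3+\frac4{r^2}\le5+\frac{16}{q^2}<\Big(1+\frac4q\Big)^2 .
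\end{equation*}
Here we used $c\le1+r^2/2$, the bound $\sin^{-2}u\le u^{-2}+1/2$ on $(0,\pi/4]$, and $q<2$.
So the slope equals $1+4/q$ at some $t_1>t_0$.
Let $W(t)$ be $\cosh(2t)/(2r^2)$ on $[0,t_1]$, continued by its tangent at $t_1$.
Then $\varphi=W(t)+\Theta$ is psh on $\{t<t_1\}$ by the first paragraph, and on $\{t>t_0\}$ because $W$ is convex and increasing.
It has the required growth since $t\le\log(\sqrt2|z|)$, and the required local form with $\nu=1$ and $P=z-x$.
\end{proof}

\begin{lemma}\label{lem:countweight}
If $|\Omega|\le M$, $1\le j\le m$, and $a>M^{1/j}$, then there is a weight of type $(j,a)$.
\end{lemma}
\begin{proof}
For large $\nu$ we have $\binom{\lfloor a\nu\rfloor+j}{j}>M\binom{\nu-1+j}{j}$.
Hence, for each set $E$ of $j$ coordinates, there is a non-zero polynomial $P_E$ in these coordinates, of degree at most $a\nu$, that vanishes to order at least $\nu$ on $\Omega$.
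On an irreducible component of the common zero set of $P=(P_E)_E$, any $j$ coordinates are algebraically dependent.
This zero set thus has dimension less than $j$, and we take $\varphi=\nu^{-1}\log|P|$.
\end{proof}

\begin{thm}\label{thm:explicit}
Let $\Omega\subset\S^{d-1}$ be $q$-separated with $1\le|\Omega|\le M$, and let
\begin{equation*}
 \sigma=\sum_{j=1}^{d-1}\min\Big\{\frac4q,\;M^{1/j}-1\Big\}.
\end{equation*}
Then $\iota(\Omega)\le\lfloor\sigma\rfloor+1$, and $\Omega=\V(\ker\tilde H_n)$ for all $n>\sigma+1$.
\end{thm}
\begin{proof}
A weight of type $(1,a)$ is of type $(j,a)$ for each $j$.
For $q\le\pi/2$, the first assertion therefore follows from Theorem~\ref{thm:weights} and Lemmata~\ref{lem:sepweight} and~\ref{lem:countweight}.
For $q>\pi/2$, the points have negative inner products.
An affine dependence would give a vector $v$ in the convex hulls of two disjoint subsets of $\Omega$, and then $v^\top v<0$.
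So $\iota(\Omega)\le1$ in this case.
Lemma~\ref{lem:prony} yields the second assertion.
\end{proof}

Since $\sigma\le4(d-1)/q$, this contains \cite[Thm.~3.14]{KuMoOh16}.
The main gain is that only the indices $j<\log M/\log(1/q)$ can contribute the term $4/q$.
The following lemma shows that these contributions are needed.

\begin{lemma}\label{lem:lower}
Let $1\le k\le d-1$ and $N_{k,n}\le M$.
If $\S^k$ contains a $q$-separated set of $N_{k,n}$ points, then $n^*(d,q,M)>n$.
In particular,
\begin{equation}\label{eq:circle}
 n^*(d,q,M)\ge\tfrac12\big(\min\{M,2\pi/q\}-1\big).
\end{equation}
\end{lemma}
\begin{proof}
The interpolation determinant of $N_{k,n}$ points on $\S^k$ is real analytic and not identically zero, and separation is an open condition.
So there is a $q$-separated set $\Omega\subset\S^k\subset\S^{d-1}$ of this size such that every polynomial of degree at most $n$ vanishing on $\Omega$ vanishes on $\S^k$.
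With all coefficients equal to one, we have $\ker\tilde H_n=\ker Y_n$ and hence $\V(\ker\tilde H_n)\supset\S^k$.
For \eqref{eq:circle}, take $k=1$, equispaced points, and the largest $n$ with $2n+1<\min\{M,2\pi/q\}$.
\end{proof}

\begin{thm}\label{thm:order}
There is an absolute constant $C$ such that for all $d\ge2$, $M\ge2$, and $0<q\le1/6$,
\begin{equation*}
 \frac{\kappa}{120}\le n^*(d,q,M)\le C\kappa,\qquad\text{where}\quad
 \kappa=\min\Big\{M,\;\frac dq,\;\frac{\log M}{q\log(1/q)}\Big\}.
\end{equation*}
\end{thm}
\begin{proof}
Write $M=q^{-s}$ and note that $u/\log u\le v/\log v$ whenever $2\le u\le v$ and $v\ge4$.
For $s\le1$, this gives $\kappa=M$, and $M/4\le n^*\le M$ follows from \eqref{eq:circle} and Lemma~\ref{lem:prony}.
Now let $s>1$, in which case $\kappa=\min\{d,s\}/q$.

Theorem~\ref{thm:explicit} gives $n^*\le4d/q$.
Next, apply Lemma~\ref{lem:maps}(i) with $\eps=1/2$ and then (ii) with $\delta=q/5$ to a $q$-separated set $\Omega$ of at most $M$ points.
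We obtain a $(q/5)$-separated set $\Omega'\subset\S^{d'}$ with $|\Omega'|\le2M\le M^2$, $d'\le C'\log M$, and $\iota(\Omega)\le\iota(\Omega')$.
For $j>4s$ we have $M^{2/j}\le q^{-1/2}$, so Theorem~\ref{thm:explicit} yields
\begin{equation*}
 \iota(\Omega')\le1+4s\cdot\frac{20}q+C's\log(1/q)\,q^{-1/2}\le(81+C')\frac sq .
\end{equation*}
Together with Lemma~\ref{lem:prony}, this proves the upper bound.

For the lower bound, let $k=\min\{d-1,\lfloor s\rfloor\}\ge\min\{d,s\}/2$.
A cap of radius $q$ in $\S^k$ has measure
\begin{equation*}
 \int_0^q\sin^{k-1}u\,\dd u\Big/\int_0^\pi\sin^{k-1}u\,\dd u\le\frac{q^k/k}{2/k}\le q^k .
\end{equation*}
Hence a maximal $q$-separated subset of $\S^k$ has at least $q^{-k}$ points.
For $n=\lfloor k/(60q)\rfloor$,
\begin{equation*}
 N_{k,n}\le\big(2\e(1+n/k)\big)^k\le\Big(\frac{11\e}{30q}\Big)^k\le q^{-k}\le M,
\end{equation*}
and Lemma~\ref{lem:lower} gives $n^*\ge n+1>k/(60q)$.
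\end{proof}

\subsection{Concentration near a plane and the sharp constant}

We start with the result of Marzo and Pridhnani \cite{MaPr13} in a form with an explicit norm bound.
The proof follows their argument.

\begin{lemma}\label{lem:ingham}
Let $\Gamma\subset\S^k$ be $q$-separated and $n\ge\gamma_k/q$.
Then the points of $\Gamma$ have Lagrange polynomials of degree at most $n$ that are bounded by $2(n+1)^k$ on $\S^k$.
\end{lemma}
\begin{proof}
Let $\phi_x$ be the positive, $L^2$-normalized first Dirichlet eigenfunction of the cap of radius $q/2$ about $x$, extended by zero.
By Cheng's comparison theorem \cite{Ch75}, its eigenvalue is at most that of the Euclidean ball of the same radius, which is $(\gamma_k/q)^2\le n^2$.
The caps are disjoint, so $F=\sum_xc_x\phi_x$ satisfies $\|F\|_2=|c|$ and $\|\nabla F\|_2\le n|c|$.
Harmonics of degree larger than $n$ have Laplace eigenvalues at least $(n+1)^2$.
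Therefore the projection $F_n$ of $F$ onto the degrees at most $n$ obeys
\begin{equation*}
 \|F_n\|_2^2\ge\Big(1-\frac{n^2}{(n+1)^2}\Big)|c|^2\ge\frac{|c|^2}{n+1}.
\end{equation*}
For a harmonic $Y$ of degree $\ell$, the Funk--Hecke formula gives $\langle\phi_x,Y\rangle=b_\ell Y(x)$ with $|b_\ell|\le\|\phi_x\|_1\le1$.
Thus the matrix $Y_n$ of $\Gamma$ satisfies $|Y_n^\top c|\ge\|F_n\|_2\ge|c|/\sqrt{n+1}$, and there are Lagrange polynomials of $L^2$-norm at most $\sqrt{n+1}$.
By the addition theorem, they are bounded by $\sqrt{(n+1)N_{k,n}}\le2(n+1)^k$.
\end{proof}

The next lemma is the key step.
It says that a multiplier of small degree concentrates any measure with at most $q^{-s}$ atoms, $s<k+1$, near a $k$-dimensional plane.
No separation is assumed.

\begin{lemma}\label{lem:plane}
Let $k\in\N$, $0<s<k+1$, and $K,\eps>0$.
There is $q_0=q_0(k,s,K,\eps)>0$ such that the following holds for $0<q\le q_0$, $\lambda=\log(1/q)$, and $k+1\le d\le K\lambda$.
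Let $\Gamma$ be a non-empty set of at most $q^{-s}$ points in the unit ball of $\R^d$ and let $\mu_x\ne0$ for $x\in\Gamma$.
Then there are $x_0\in\Gamma$, a $k$-dimensional linear subspace $T\subset\R^d$, and a complex polynomial $g$ of degree at most $\eps/q$ such that $g(x_0)=1$ and
\begin{equation*}
 |\mu_xg(x)|\le\e^{-\lambda^2}|\mu_{x_0}|\qquad\text{for all $x\in\Gamma$ with $\dist(x-x_0,T)>\eps q$.}
\end{equation*}
\end{lemma}
\begin{proof}
Below, $c,C>0$ denote varying constants that depend only on $k$ and $K$, and $q$ is small in terms of $k,s,K,\eps$.
We set
\begin{equation*}
 h=\lambda^3,\qquad r=q\lambda^4\le1,\qquad\beta=\lambda^{k+13},\qquad L=\big\lceil(k+1)q^{-s/(k+1)}\big\rceil .
\end{equation*}
Since $s<k+1$, we have
\begin{equation}\label{eq:small}
 a:=144h/r+\beta d^{k+1}L=o(1/q)\qquad\text{as }q\to0.
\end{equation}

\emph{Step 1: curvature in all but $k$ directions.}
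Let $E$ run through the subsets of $\{1,\dots,d\}$ with $k+1$ elements and write $z_E=(z_i)_{i\in E}$.
As $\binom{L+k+1}{k+1}>q^{-s}$, there is a non-zero polynomial $P_E(z_E)$ of degree at most $L$ that vanishes on $\Gamma$.
Fix a smooth probability density $\rho$ on $\C^{k+1}$ which is supported in $B(0,3)$ and has a minimum $\rho_0>0$ on $B(0,2)$.
With $\rho_r=r^{-2k-2}\rho(\cdot/r)$, let
\begin{equation*}
 u_E(z)=(\log|P_E|*\rho_r)(z_E).
\end{equation*}
This function is smooth, psh, and at most $L\log(1+|z|)+O(1)$.
On almost every complex line parallel to the $i$-th axis, $\partial_iP_E/P_E$ is a sum of at most $L$ terms $1/(z_i-\zeta)$, and the modulus of each term has integral at most $6\pi r$ over any disc of radius $3r$.
Putting one derivative on $\log|P_E|$ and a possible second one on $\rho_r$, we get
\begin{equation}\label{eq:deriv}
 |\nabla u_E|\le CL/r,\qquad\|\nabla^2u_E\|\le CL/r^2 .
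\end{equation}

The Levi form of $\log|P_E|$ is a measure with values in the positive semidefinite Hermitian forms.
For $x\in\Gamma$, let $A_{E,x}$ be $\rho_0r^{-2k-2}$ times its value on $B(x_E,r)$, regarded as a form on $\C^d$ that depends on $w_E$ only.
Then
\begin{equation}\label{eq:levi}
 \Lev u_E(z;w)\ge A_{E,x}(w),\qquad z\in B(x,r),\quad w\in\C^d .
\end{equation}
The trace of the Levi form of $\log|P_E|$ is a fixed multiple of the area measure of the divisor of $P_E$.
This divisor passes through $x_E$, so its area in $B(x_E,r)$ is at least $\pi^kr^{2k}/k!$ by Lelong's inequality \cite[Ch.~2]{De12}.
Hence $A_{E,x}$ has trace at least $cr^{-2}$.
Its restriction to real vectors has the same trace, so there is a unit vector $y_E\in\R^{k+1}$ with $A_{E,x}(w)\ge cr^{-2}(y_E^\top w_E)^2$ for all $w\in\R^d$.

Let $A_x=\sum_EA_{E,x}$ and let $U\in\R^{d\times(k+1)}$ have orthonormal columns.
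By the Cauchy--Binet formula, one of its square submatrices $U_E$ has $(\det U_E)^2\ge d^{-k-1}$.
All singular values of $U_E$ are at most one, and thus $|U_E^\top y_E|^2\ge d^{-k-1}$.
Consequently, the range of $U$ contains a unit vector $w$ with $A_x(w)\ge cr^{-2}d^{-k-1}$.
By the min-max principle, the real quadratic form $A_x$ has at most $k$ eigenvalues below this bound.
If $T_x$ is spanned by orthonormal eigenvectors for its $k$ smallest eigenvalues, then
\begin{equation}\label{eq:transversal}
 A_x(w)\ge cr^{-2}d^{-k-1}\dist(w,T_x)^2,\qquad w\in\R^d .
\end{equation}

\emph{Step 2: a weight with a thin bump.}
Let
\begin{equation*}
 v(z)=\begin{cases}
 \max\big\{\sqrt{r^2+|\operatorname{Im}z|^2},\;6\log(|z|/2)\big\},&|z|\le6,\\
 6\log(|z|/2),&|z|>6.
 \end{cases}
\end{equation*}
This function is psh because $\sqrt{37}<6\log3$, and it equals the square root on $B(0,2)$.
For $|y|\le r$, the Hessian of $\sqrt{r^2+|y|^2}$ is at least $1/(2\sqrt2\,r)$ times the identity.
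So $\Lev v(z;w)\ge|w|^2/(12r)$ on each ball $B(x,r)$, $x\in\Gamma$.
Define
\begin{equation*}
 \psi=\frac{24h}r\,v+\beta\sum_Eu_E,
\end{equation*}
choose $x_0\in\Gamma$ such that $|\mu_{x_0}|\e^{\psi(x_0)}$ is maximal, and let $T=T_{x_0}$.
By \eqref{eq:levi}, the Levi form of $\psi$ on $B(x_0,r)$ dominates the Hermitian form $R(w)=2h|w|^2/r^2+\beta A_{x_0}(w)$.
It follows that
\begin{equation*}
 \Psi(z)=\psi(z)+\max\{0,\;h-R(z-x_0)\}
\end{equation*}
is psh on $\C^d$: it is the maximum of two psh functions inside $B(x_0,r)$ and equals $\psi$ outside $B(x_0,r/\sqrt2)$.
Moreover, $\Psi\le a\log(1+|z|)+O(1)$.
By \eqref{eq:deriv} and \eqref{eq:levi}, we have $R(w)\le C(h+\beta d^{k+1}L)|w|^2/r^2$.
So the Lipschitz constant of $\Psi$ on $B(0,2)$ is at most $C(h+\beta d^{k+1}L)/r$, and this is at most $q^{-2}$ by \eqref{eq:small}.

\emph{Step 3: the multiplier.}
Let $\tau=q^2$, so that $|\Psi-\Psi(x)|\le1$ on $B(x,\tau)$ for each $x\in\Gamma$, and let $\omega$ be the volume of such a ball.
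Take a smooth function $\chi$ with support in $B(x_0,\tau)$, with $\chi=1$ on $B(x_0,\tau/2)$, and with $|\bar\partial\chi|\le2/\tau$.
Applying (H) with $\Phi=2\Psi-2\Psi(x_0)+2d\log|z-x_0|$, we find $u$ such that $g=\chi-u$ is entire and
\begin{equation}\label{eq:L2}
 \int|u|^2\e^{-\Phi}(1+|z|^2)^{-2}\le\int|\bar\partial\chi|^2\e^{-\Phi}\le\e^2(2/\tau)^{2d+2}\omega .
\end{equation}
As $\e^{-\Phi}$ is not integrable at $x_0$, we have $u(x_0)=0$ and $g(x_0)=1$.
Furthermore, \eqref{eq:L2} implies $\int_{|z|>2}|g|^2|z|^{-2a-2d-4}<\infty$.
The homogeneous parts of $g$ are orthogonal on spheres, so $g$ is a polynomial of degree less than $a+2\le\eps/q$.

Now let $x\in\Gamma$ with $\dist(x-x_0,T)>\eps q$.
Since $\eps q\ge2\tau$, we have $g=-u$, $|z|\le2$, and $|z-x_0|\le3$ on $B(x,\tau)$.
The mean value inequality for $|g|^2$ and \eqref{eq:L2} give
\begin{equation*}
 |g(x)|\le5\e^2(6/\tau)^{d+1}\e^{\Psi(x)-\Psi(x_0)}\le\e^{C\lambda^2}\e^{\Psi(x)-\Psi(x_0)}.
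\end{equation*}
By \eqref{eq:transversal},
\begin{equation*}
 R(x-x_0)\ge c\beta r^{-2}d^{-k-1}\eps^2q^2\ge c\eps^2\lambda^4\ge h.
\end{equation*}
Thus $\Psi(x)=\psi(x)$, whereas $\Psi(x_0)=\psi(x_0)+h$.
The choice of $x_0$ yields $|\mu_xg(x)|\le\e^{C\lambda^2-\lambda^3}|\mu_{x_0}|\le\e^{-\lambda^2}|\mu_{x_0}|$.
\end{proof}

\begin{thm}\label{thm:constant}
Let $k\in\N$, $0<s<k+1$, and $\gamma>\gamma_k$.
There is $q_0=q_0(k,s,\gamma)>0$ such that
\begin{equation*}
 n^*(d,q,q^{-s})\le\gamma/q\qquad\text{for all $d\ge2$ and $0<q\le q_0$.}
\end{equation*}
\end{thm}
\begin{proof}
Choose $0<\eps<1/5$ with $\gamma_k/(1-5\eps)+2\eps\le\gamma$, and put
\begin{equation*}
 n_1=\Big\lceil\frac{\gamma_k}{(1-5\eps)q}\Big\rceil,\qquad n=n_1+\lfloor\eps/q\rfloor .
\end{equation*}
Let $q$ be small in terms of $k,s,\eps$; in particular, $n+1\le\gamma/q$.
By Lemma~\ref{lem:prony}, it suffices to show $\iota(\Omega)\le n$ for every $q$-separated set $\Omega$ of at most $q^{-s}$ points.
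Lemma~\ref{lem:maps}(i) replaces $\Omega$ by a set $\Omega'\subset\R^{d'}$ whose points have norm at most $1-\eps$ and distances larger than $(1-3\eps)q$.
After appending zero coordinates if necessary, $k+1\le d'\le K\log(1/q)$ with $K=K(k,s,\eps)$.

Assume that $\iota(\Omega')>n$.
Then there are a non-empty set $\Gamma\subset\Omega'$ and numbers $\mu_x\ne0$ such that $\sum_{x\in\Gamma}\mu_x\delta_x$ annihilates all polynomials of degree at most $n$.
Take $x_0$, $T$, and $g$ from Lemma~\ref{lem:plane} and let
\begin{equation*}
 \Gamma_0=\{x\in\Gamma:\dist(x-x_0,T)\le\eps q\}.
\end{equation*}
The orthogonal projections of the points of $\Gamma_0$ onto $T\cong\R^k$ have norm at most $1-\eps$ and distances larger than $(1-5\eps)q$.
We apply Lemmata~\ref{lem:maps}(ii) and~\ref{lem:ingham} to them and compose with the projection.
This gives a polynomial $p$ of degree at most $n_1$ with $p(x_0)=1$, $p=0$ on $\Gamma_0\setminus\{x_0\}$, and $|p|\le4(n_1+1)^k$ on $\Gamma$.
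Since $\deg(gp)\le n$,
\begin{equation*}
 |\mu_{x_0}|=\Big|\sum_{x\in\Gamma\setminus\Gamma_0}\mu_xg(x)p(x)\Big|\le4q^{-s}(n_1+1)^k\e^{-\log^2(1/q)}|\mu_{x_0}|,
\end{equation*}
which is impossible for small $q$.
\end{proof}

For fixed $d$, a $q$-separated subset of $\S^{d-1}$ has $O(q^{-(d-1)})$ points.
So $k=d-1$ is always admissible and recovers the constant of \cite{MaPr13}, while every smaller $k$ improves on it.
For $k=1$, both the constant and the range of exponents are optimal.

\begin{corollary}\label{cor:sharp}
For $1<s<2$, we have
\begin{equation*}
 \lim_{q\to0}q\,n^*(d,q,q^{-s})=\pi
\end{equation*}
uniformly in $d\ge2$.
For $s>2$ and $d\ge3$, the lower limit is at least $(8\pi/\sqrt3)^{1/2}=3.809\ldots$.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{thm:constant} with $k=1$ and from \eqref{eq:circle}.
For the second, recall that $\S^2$ contains $q$-separated sets of $(8\pi/\sqrt3-o(1))q^{-2}$ points \cite{HaWa51}, and apply Lemma~\ref{lem:lower} with $N_{2,n}=(n+1)^2$.
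\end{proof}

The sum of squares certificate of \cite[Cor.~3.15]{KuMoOh16} carries over to the new range of degrees with the same proof.

\begin{corollary}
Let $\Omega\subset\S^{d-1}$ be $q$-separated, $1\le|\Omega|\le M$, and $n\ge n^*(d,q,M)$.
If $(p_i)_i$ is an orthonormal basis of $(\ker Y_n)^\perp$, then $p=N_{d-1,n}^{-1}\sum_ip_i^2$ satisfies $0\le p\le1$ on $\S^{d-1}$ and attains the value one exactly on $\Omega$.
\end{corollary}
\begin{proof}
By the addition theorem, $N_{d-1,n}(1-p)$ is the sum of the squares of an orthonormal basis of $\ker Y_n$.
The definition of $n^*$, used with all coefficients equal to one, gives $\V(\ker Y_n)=\Omega$.
\end{proof}

\begin{example}
Let $d=100$, $q=10^{-2}$, and $M=10^6$.
The condition of \cite{KuMoOh16} reads $n\ge78\,541$, and the Bessel constant leads to $\gamma_{99}/q\approx11\,100$.
In Theorem~\ref{thm:explicit}, convexity gives $10^{6/j}-1\le54/j$ for $j\ge6$, so that
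\begin{equation*}
 \sigma\le400+400+99+31+15+9+54\log(99/6)<1106 .
\end{equation*}
Hence $n=1107$ suffices.
\end{example}

\section{Summary}

For $M=q^{-s}$ points on $\S^{d-1}$ with separation $q\le1/6$, the degree required by Prony's method is $\min\{M,d/q,s/q\}$ up to absolute constants.
For fixed $s\ge1$ and $q\to0$, the constant $\gamma_{\lfloor s\rfloor}$ suffices in every ambient dimension, and it is sharp for $1<s<2$.
We have not determined the exact constant for $s\ge2$, and we obtain no improvement over $\gamma_{d-1}$ for sets of the maximal order $q^{-(d-1)}$.
How much noise can be tolerated at the degrees found here also remains open.

\end{document}
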